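# The Exact Speed of Neural Collapse in the Unconstrained Layer-Peeled Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Lu, Zhang, Deng and Su proved that, once the loss falls below $\log 2$, cross-entropy gradient flow on the unconstrained layer-peeled model (ULPM) accumulates at KKT directions of a minimum-norm problem. Their theorem gives neither the limit nor a rate. We find the exact margin gap between neural collapse and all other KKT points, which yields a necessary and sufficient finite-time test for collapse. For every trajectory that passes the test, we derive an asymptotic expansion of the classifiers and features. The simplex and self-duality errors decay like $1/\log t$. With $K\ge3$ classes and feature dimension $d$, within-class variation decays like $1/\sqrt{\log t}$ if $d\ge K$, but like $t^{-1/(2K)}$, up to an explicit power of $\log t$, if $d=K-1$. Matching lower bounds hold for almost every collapsing trajectory.

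## 1 Introduction

Late in the training of a classifier, the last-layer features of each class concentrate at their mean, the means form a regular simplex, and the classifier aligns with that simplex. Papyan et al. (2020) named this neural collapse. It is often studied by treating the features as free variables (Mixon et al., 2020; Fang et al., 2021).

Ji et al. (2022) considered this model with the cross-entropy loss and no regularization. Their main result, Theorem 3.2, says that every limiting direction of gradient flow is a KKT direction, provided the loss drops below $\log 2$. They also exhibit a KKT point without collapse. Garrod et al. (2025) later proved convergence to neural collapse from Hadamard initializations, for $K$ a power of two. These initializations have balanced factors and no within-class variation.

We analyze all collapsing trajectories. The leading errors turn out to come from the imbalance of the factors and from the within-class variation, so they cannot be seen in the Hadamard family.

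| Reference | Trajectories | Conclusion |
|---|---|---|
| Ji et al. (2022) | Loss below $\log 2$ | Limit points are KKT directions |
| Garrod et al. (2025) | Hadamard initialization | Collapse, with a Lyapunov function |
| This paper | Loss below $\log 2$ | Exact test for collapse; expansion and sharp rates whenever it occurs |

### 1.1 Contributions

- We compute the largest margin of a KKT point without collapse (Theorem 3.1).
- We strengthen the theorem of Ji et al. to a dichotomy, with an explicit expansion in the collapsing case (Theorem 3.2). For $K\le3$ the other case is empty.
- We determine the rates of three collapse metrics and find a transition between $d=K-1$ and $d=K$ (Theorem 3.3).
- For wide Gaussian initializations, these conclusions hold with high probability and need no assumption on the loss (Corollary 3.1).

### 1.2 Related Works

**Implicit bias.** For linear predictors, Soudry et al. (2018) obtain rates by subtracting the divergent part of the iterate and studying the residual. We apply this idea to the logits. We also use the margin monotonicity of Lyu and Li (2020) and the conservation law for linear layers (Arora et al., 2018; Du et al., 2018). Ji and Telgarsky (2020) prove directional convergence for definable homogeneous models. Garrod et al. (2026) use concentration at large width to show that early dynamics point towards collapse, and Corollary 3.1 rests on the same mechanism.

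**Landscape and geometry.** Zhu et al. (2021) and Ji et al. (2022) show that non-optimal critical points are saddles. Jiang et al. (2024) and Alcala et al. (2026) study unit-norm features with $d\le K-2$. We borrow the use of a Radon point from that line of work. Our norms are free, which leads to a different extremal value.

## 2 Preliminaries and Problem Setup

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product. We write $f\asymp g$ if $f/g$ eventually stays between two positive constants. Asymptotic constants may depend on the trajectory unless stated otherwise.

### 2.1 Preliminaries

There are $K\ge2$ classes with $n$ samples each. Let $N=Kn$ and $r=K-1$, and let $Y\in\mathbb R^{K\times N}$ be the one-hot label matrix. Put
$$P=I_K-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad \mathcal V=\mathbf 1^\perp,\qquad T=PY/\sqrt n,\qquad \Pi=T^\top T .$$
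Then $TT^\top=P$, and $\Pi$ is an orthogonal projection.

The classifier $W\in\mathbb R^{K\times d}$ has rows $w_k$. The feature matrix $H\in\mathbb R^{d\times N}$ has columns $h_{k,i}$, with class means $\bar h_k$ and global mean $\bar h$.

**Definition 2.1.** A *simplex frame* is a matrix $U\in\mathbb R^{K\times d}$ with $UU^\top=P$. A *neural collapse solution* is a positive multiple of $(U,U^\top T)$.

The matrix $M=TH^\top$ has rows $\sqrt n(\bar h_k-\bar h)$. Let $S=\sum_{k,i}\|h_{k,i}-\bar h_k\|^2$ be the within-class scatter. We measure variability collapse, simplex geometry and self-duality by
$$\mathrm{NC}_1=\sqrt{\frac{S}{S+\|M\|^2}},\qquad \mathrm{NC}_2=\left\|\frac{MM^\top}{\|M\|^2}-\frac Pr\right\|,\qquad \mathrm{NC}_3=\left\|\frac{PW}{\|PW\|}-\frac M{\|M\|}\right\|.$$

### 2.2 Problem Setup

For $\alpha=(k,i,j)$ with $j\ne k$, define the margin $s_\alpha=(w_k-w_j)^\top h_{k,i}$, and let $q_{\min}=\min_\alpha s_\alpha$. The ULPM loss is
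$$\mathcal L(W,H)=\sum_{k,i}\log\Big(1+\sum_{j\ne k}e^{-s_{k,i,j}}\Big).$$
With $Z=WH$ and $G=Y-\operatorname{softmax}(Z)$, its gradient flow is
$$\dot W=GH^\top,\qquad \dot H=W^\top G. \tag{2.1}$$
Solutions exist for all time because $G$ is bounded.

The mean row of $W$ is constant and does not affect the rest of the flow. We subtract it and **assume $W=PW$ throughout**. Write $\rho^2=\|W\|^2+\|H\|^2$. Differentiation shows that
$$D=W^\top W-HH^\top$$
is constant, so it is known at initialization. The minimum-norm problem is
$$\min\ \tfrac12\rho^2\quad\text{subject to}\quad s_\alpha\ge1\ \text{ for all }\alpha. \tag{2.2}$$

## 3 Main Results

Section 3.1 separates neural collapse from the other KKT points and states the main theorem. Section 3.2 gives the rates. The proofs are in the appendices.

### 3.1 Convergence to the Neural Collapse Solution

Define
$$\gamma_1=\frac1{2\sqrt n\,(K-1)},\qquad \gamma_2=\begin{cases}\dfrac1{2\sqrt n\,(K-1+2/\sqrt K)},&K\ge4,\\[2mm] 0,&K\le3.\end{cases}$$
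Ji et al. showed that $q_{\min}\le\gamma_1\rho^2$, with equality at neural collapse. The next theorem identifies the second-best KKT value.

**Theorem 3.1 (Margin gap).**

1. If $\operatorname{rank}W\le K-2$, then $q_{\min}\le\gamma_2\rho^2$. For $K\ge4$ and $d\ge K-2$, equality holds at some KKT point of (2.2).
2. Every KKT point with $\operatorname{rank}W=K-1$ is a neural collapse solution and has $q_{\min}=\gamma_1\rho^2$.

The gap allows us to recognize collapse from the loss and the norm at a single time, using the test
$$\mathcal L(W,H)<\log\big(1+e^{-\gamma_2\rho^2}\big). \tag{3.1}$$

**Theorem 3.2 (Main theorem).** Suppose that the loss along (2.1) falls below $\log2$.

**(a)** If (3.1) never holds, then $K\ge4$ and every limit point of $(W,H)/\rho$ has a classifier of rank at most $K-2$.

**(b)** If (3.1) holds at some time, there are a simplex frame $U$ and a matrix $H_\infty$ with the following properties. Set
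$$\tau=\sqrt n\,\log\big(2K\sqrt n\;t\log t\big),\qquad Q=I_d-U^\top U,\qquad \Xi=\tfrac14UD(I_d+Q).$$
Then, as $t\to\infty$,
$$\begin{aligned}W(t)&=\sqrt\tau\,U+\frac{\Xi}{\sqrt\tau}+O(1/\tau),\\ H(t)&=\Big(\sqrt\tau\,U-\frac{\Xi}{\sqrt\tau}\Big)^{\!\top}T+H_\infty+O(1/\tau).\end{aligned} \tag{3.2}$$
The constant term satisfies
$$UH_\infty=0,\qquad H_\infty T^\top=0,\qquad H_\infty H_\infty^\top=-QDQ.$$
Every margin equals $\tau/\sqrt n+o(1)$, any two margins differ by $O((\log t)^{-3/2})$, and
$$\mathcal L\sim\frac{(K-1)\sqrt n}{2\,t\log t}.$$

**Remark 3.1.** For $K\le3$, the test is exactly the hypothesis $\mathcal L<\log2$ of Ji et al. For $K\ge4$, the constant $\gamma_2$ cannot be lowered. A large multiple of the extremal point in Theorem 3.1 would pass the weaker test, yet its trajectory stays in $K-2$ feature dimensions.

Let $\mathcal B$ be the set of initializations whose trajectories pass (3.1). By Theorem 3.2, these are exactly the initializations for which the loss tends to zero and the direction tends to neural collapse. The set is open because (3.1) is a strict inequality. It is nonempty for every $d\ge K-1$, since it contains large neural collapse solutions.

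### 3.2 Sharp Rates of Collapse

A first obstruction to fast collapse applies in both cases of Theorem 3.2. Below, $\lambda_j$ denotes the $j$-th largest eigenvalue.

**Proposition 3.1.** Along every trajectory,
$$\sum_{j>K}\max\{\lambda_j(-D),0\}\le S(t)\le S(0).$$
If the loss falls below $\log2$, then $\mathrm{NC}_1=O(1/\sqrt{\log t})$. If also $n\ge2$ and $d\ge2K$, then $\mathrm{NC}_1\asymp1/\sqrt{\log t}$ outside a null set of initializations.

On $\mathcal B$ we can treat every width and all three metrics. Define
$$\Delta=UDU^\top,\qquad \Delta^\circ=\Delta-\frac{\operatorname{tr}\Delta}{r}P,\qquad \mathcal V_k=\{x\in\mathcal V:x_k=0\},\qquad S_\infty=\lim_{t\to\infty} S(t).$$

**Theorem 3.3 (Exact rates).** Let $K\ge3$ and $n\ge2$.

**(a)** For every initialization in $\mathcal B$,
$$\sqrt{\log t}\;\mathrm{NC}_1\to\sqrt{\frac{S_\infty}{r\sqrt n}},\qquad (\log t)\,\mathrm{NC}_2\to\frac{\|\Delta^\circ\|}{2r\sqrt n},\qquad (\log t)\,\mathrm{NC}_3\to\frac{\sqrt{\|\Delta^\circ\|^2+4\|UDQ\|^2}}{2\sqrt{rn}}.$$
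The last two limits are positive almost everywhere in $\mathcal B$. If $d\ge K$, so is the first.

**(b)** Suppose $d=K-1$, and put
$$\lambda=\min_k\ \min_{x\in\mathcal V_k,\ \|x\|=1}x^\top\Delta x,\qquad \kappa=\frac12+\frac1{2K}+\frac{\lambda}{4K\sqrt n}.$$
For every initialization in $\mathcal B$,
$$\mathrm{NC}_1=O\big(t^{-1/(2K)}(\log t)^{-\kappa}\big).$$
A lower bound of the same order holds almost everywhere in $\mathcal B$.

**Remark 3.2.** On a typical collapsing trajectory, reaching $\mathrm{NC}_1\le\varepsilon$ takes time $\varepsilon^{-2K+o(1)}$ when $d=K-1$. With one more feature dimension it takes time $\exp(\Theta(\varepsilon^{-2}))$. Some scatter then survives in the kernel of the classifier, and $\mathrm{NC}_1$ tends to zero only because the class means grow.

**Corollary 3.1 (Gaussian initialization).** Fix $K\ge3$, $n\ge2$ and $\sigma_W,\sigma_H,\varepsilon>0$. Draw the entries of $W(0)$, before centering, and of $H(0)$ independently from $N(0,\sigma_W^2/d)$ and $N(0,\sigma_H^2/d)$. There are $C,c>0$, independent of $d$, such that the following hold with probability at least $1-Ce^{-cd}$:

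- the expansion (3.2) is valid;
- all three limits in Theorem 3.3(a) are positive;
- $S(t)\ge(1-\varepsilon)S(0)$ for all $t\ge0$.

## 4 Conclusion and Discussion

### 4.1 Conclusion

Neural collapse in the ULPM can be certified at a finite time. After that, the leading growth of the parameters depends only on $K$ and $n$. The initialization persists in the corrections, which determine the rates of collapse.

### 4.2 Relationship with Other Results on Neural Collapse

In simulations with $K=5$ and $d=20$, Ji et al. observed a rate of roughly $1/\log t$ for all their metrics. Theorem 3.3 confirms this order for simplex geometry and self-duality. Their within-class metric is within constant factors of $\mathrm{NC}_1$, so its generic asymptotic order is the slower $1/\sqrt{\log t}$.

For the squared loss with feature regularization, Tirer et al. (2023) prove exponential decay of within-class variation along the central path. Zhao et al. (2026) find that weight decay is needed to observe collapse in practical training times, and they analyze the mean row of the classifier. Our lower bounds give an obstruction that remains after this mean is removed.

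## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule, Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Arora, Cohen, Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Fang, He, Long, Su (2021). Exploring deep neural networks via layer-peeled model. PNAS.
- Garrod, Keating, Thrampoulidis (2025). Diagonalizing the softmax. arXiv:2512.04006.
- Garrod, Keating, Thrampoulidis (2026). The implicit bias of depth. arXiv:2605.23087.
- Ji, Lu, Zhang, Deng, Su (2022). An unconstrained layer-peeled perspective on neural collapse. ICLR; arXiv:2110.02796.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. NeurIPS.
- Jiang et al. (2024). Generalized neural collapse for a large number of classes. ICML.
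- Levinson (1948). The asymptotic nature of solutions of linear systems of differential equations. Duke Math. J.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Mixon, Parshall, Pi (2020). Neural collapse with unconstrained features. arXiv:2011.11619.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. PNAS.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. JMLR.
- Tirer, Huang, Niles-Weed (2023). Perturbation analysis of neural collapse. ICML.
- Zhao, Cheng, Masarczyk, Lucchi (2026). Optimizer choice matters for the emergence of neural collapse. arXiv:2602.16642.
- Zhu et al. (2021). A geometric analysis of neural collapse with unconstrained features. NeurIPS.

## Appendix A. Elements of Margin Maximization

We use one earlier result about the dynamics.

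**Theorem A.1** (Lyu and Li, 2020; Ji et al., 2022, Theorem 3.2 and Lemmas B.2–B.3). Suppose $\mathcal L(t_0)<\log2$. Then
$$\tilde\gamma=-\log(e^{\mathcal L}-1)/\rho^2$$
is positive and nondecreasing for $t\ge t_0$. Moreover, $\mathcal L\to0$, $\rho\to\infty$, and every limit point of $(W,H)/\rho$ is a positive multiple of a KKT point of (2.2).

The margins are linear in $Z$, and they determine $Z$ because its columns lie in $\mathcal V$. All margins of $\sqrt n\,T$ equal one, and
$$\sum_\alpha s_\alpha=K\sqrt n\,\langle Z,T\rangle. \tag{A.1}$$
Column $(k,i)$ of $G$ is
$$\sum_{j\ne k}p_{k,i,j}(e_k-e_j),\qquad p_{k,i,j}=\frac{e^{-s_{k,i,j}}}{1+\sum_{l\ne k}e^{-s_{k,i,l}}}. \tag{A.2}$$

Theorem A.1 has two consequences that we need. First, $\log(1+e^{-q_{\min}})\le\mathcal L\le Nr\,e^{-q_{\min}}$, so
$$\lim q_{\min}/\rho^2=\lim\tilde\gamma\in(0,\infty). \tag{A.3}$$
Second, (A.2) gives $\|\nabla\mathcal L\|=O(\rho\mathcal L)$, while
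$$-\langle\nabla\mathcal L,(W,H)\rangle=2\sum_\alpha p_\alpha s_\alpha\ge c\rho^2\mathcal L.$$
Hence $-\dot{\mathcal L}\asymp\rho^2\mathcal L^2\asymp\mathcal L^2\log(1/\mathcal L)$. Integration yields
$$\rho^2\asymp\log t. \tag{A.4}$$

## Appendix B. Omitted Proofs from Section 3.1

### Proof of Theorem 3.1

*The bound in part 1.* We may assume $q_{\min}>0$ and rescale so that $q_{\min}=1$. Fix $i$ and write $h_k=h_{k,i}$. Since $\sum_jw_j=0$, summing the constraints gives
$$w_k^\top h_k\ge1-1/K. \tag{B.1}$$

The rank assumption gives a nonzero $u\in\mathcal V$ with $u^\top W=0$. Let $I_+$ and $I_-$ be its positive and negative supports. Scale $u$ so that $\pi_k=|u_k|$ sums to one on each, and set
$$b=\sum_{I_+}\pi_kw_k=\sum_{I_-}\pi_kw_k.$$
Every $k$ lies outside one of the supports, so $(w_k-b)^\top h_k\ge1$. In particular $b\ne w_k$ for all $k$. Each support therefore has at least two elements, and $K\ge4$. This settles the case $K\le3$.

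We next construct weights $\omega_k\in[0,1]$ on $I_+$, with sum $2$, such that $b_+=\frac12\sum_{I_+}\omega_kw_k$ satisfies
$$\sum_{k=1}^K\theta_k(w_k-b_+)^\top h_k\ge\sum_{k=1}^K\theta_k \tag{B.2}$$
for all $\theta_1,\dots,\theta_K\in[0,1]$ with $\theta_k=1$ wherever $\omega_k=1$.

If all $\pi_k\le\frac12$ on $I_+$, take $\omega_k=2\pi_k$. Then $b_+=b$ and (B.2) follows.

Otherwise some $l\in I_+$ has $\pi_l>\frac12$. Set $\omega_l=1$, and $\omega_k=\pi_k/(1-\pi_l)$ on $I_+\setminus\{l\}$. With $w'=\sum_{I_+\setminus\{l\}}\omega_kw_k$ and $\eta=1-1/(2\pi_l)$, we have
$$b_+=(1-\eta)b+\eta w',\qquad w_l-b_+=\frac{w_l-b}{2(1-\pi_l)}.$$
Consequently
$$(w_k-b_+)^\top h_k-1\ge\begin{cases}0,&k\notin I_+,\\ -\eta\,\omega_k,&k\in I_+\setminus\{l\},\\ \frac1{2(1-\pi_l)}-1,&k=l.\end{cases}$$
The last quantity is at least $\eta$, because $\pi_l(1-\pi_l)\le\frac14$. The negative bounds sum to $-\eta$ and $\theta_l=1$, so (B.2) holds.

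Construct $b_-$ and weights on $I_-$ in the same way, and set $\omega_k=0$ elsewhere. Put
$$\tilde b=\frac{b_++b_-}2,\qquad \theta=\frac2{2+\sqrt K},\qquad \theta_k=\theta+(1-\theta)\omega_k.$$
Using $\sum_k\omega_k=4$ and convexity of the square, we get
$$\sum_k\theta_k=2\sqrt K,\qquad \sum_k\theta_kw_k=4(1-\theta)\tilde b,\qquad \sum_k\theta_k^2\le4+(K-4)\theta^2=8(1-\theta).$$
The last two relations give $\sum_k\|w_k-\theta_k\tilde b\|^2\le\|W\|^2$. On the other hand, (B.1) and (B.2) give
$$\sum_k(w_k-\theta_k\tilde b)^\top h_k\ge\sum_k\theta_k+\Big(1-\frac1K\Big)\sum_k(1-\theta_k)=K-1+\frac2{\sqrt K}.$$
Apply Cauchy–Schwarz, square, and sum over $i$. This yields
$$\rho^2\ge2\|W\|\|H\|\ge2\sqrt n\,(K-1+2/\sqrt K).$$

*Equality in part 1.* Let $\Sigma\in\mathbb R^{K\times K}$ have ones at $(1,2),(2,1),(3,4),(4,3)$ and zeros elsewhere. The logit matrix $Z=P(I-\Sigma)Y$ has minimum margin one.

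For $K\ge5$, the nonzero singular values of $P(I-\Sigma)$ are $2$ (twice), $1$ (with multiplicity $K-5$) and $2/\sqrt K$. For $K=4$ they are $2,2$. Thus $Z$ has rank $K-2$ and nuclear norm $\sqrt n(K-1+2/\sqrt K)$.

Splitting its singular value decomposition evenly between $W$ and $H$ attains the bound at width $K-2$. This global minimizer is a KKT point, since the radial direction strictly increases every margin and so the Mangasarian–Fromovitz condition holds. Padding with zero coordinates preserves the KKT equations.

*Part 2.* Given multipliers $\lambda_\alpha\ge0$, let $\Lambda$ have columns $\sum_{j\ne k}\lambda_{k,i,j}(e_k-e_j)$. Stationarity says $W=\Lambda H^\top$ and $H=W^\top\Lambda$. Hence $\Lambda\Lambda^\top W=W$, and the rank assumption forces $\Lambda\Lambda^\top=P$. By complementary slackness,
$$\tfrac12\rho^2=\langle\Lambda,Z\rangle=\sum_\alpha\lambda_\alpha=\sqrt n\langle\Lambda,T\rangle\le r\sqrt n.$$
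Feasibility and (A.1) give
$$r\sqrt n\le\langle Z,T\rangle=\tfrac12\rho^2-\tfrac12\|H-W^\top T\|^2.$$
So $H=W^\top T$, all margins equal one, and $\rho^2=2r\sqrt n$. It follows that $Z=\sqrt n\,T$ and $WW^\top=\sqrt n\,P$. ∎

### Coordinates near neural collapse

Suppose $W$ has rank $r$, and regard $A=WW^\top$ as an invertible operator on $\mathcal V$. Let the columns of $V\in\mathbb R^{d\times(d-r)}$ be an orthonormal basis of $\ker W$. We transport this basis by $\dot V=-W^\top A^{-1}\dot WV$, which preserves $WV=0$ and $V^\top V=I$.

Set $F=V^\top H$ and $J=A^{-1}Z$. Then $H=W^\top J+VF$, and (2.1) gives the closed system
$$\dot A=GZ^\top+ZG^\top,\qquad \dot Z=AG+G(Z^\top J+F^\top F),\qquad \dot F=-FG^\top J. \tag{B.3}$$
The variable $F$ is absent when $d=r$. Define
$$a=\langle Z,T\rangle/r,\qquad m=a/\sqrt n,\qquad R=Z-aT,\qquad E=A-aP,\qquad B=FT^\top.$$
Here $m$ is the average margin and $R\perp T$. The conservation law implies
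$$WDW^\top=A^2-ZZ^\top,\qquad WDV=-aB^\top-RF^\top,\qquad V^\top DV=-FF^\top. \tag{B.4}$$

We use two symmetric operators on $\mathcal V^N$.

- The operator $\mathcal SX=X+X\Pi$ satisfies $I\preceq\mathcal S\preceq2I$ and $\mathcal ST=2T$. Write $\|X\|_{\mathcal S}=\|\mathcal S^{-1/2}X\|$.
- The operator $\mathcal H$ multiplies each column of class $k$ by $\mathcal H_k=\sum_{j\ne k}(e_k-e_j)(e_k-e_j)^\top$. This matrix has eigenvalue $1$ on $\mathcal V_k$ and eigenvalue $K$ on $Pe_k$. Hence $\mathcal H\succeq I$ and $\mathcal HT=KT$.

The first lemma upgrades convergence of directions to control of the unnormalized residuals.

**Lemma B.1.** Suppose $\mathcal L\to0$ and all limit points of $(W,H)/\rho$ are neural collapse solutions. Then $a\to\infty$, $R\to0$ and $B\to0$, while $E$ and $F$ stay bounded.

*Proof.* The hypothesis gives $a\sim\rho^2/(2r)\to\infty$, $A/a\to P$ and $H^\top H/a\to\Pi$. Let $\ell=\sum_\alpha e^{-s_\alpha}$, which tends to zero. Since $\|G\|=O(\ell)$,
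$$\dot Z=a\,\mathcal SG+o(a\ell).$$
In particular $|\dot a|=O(a\ell)$, so $\int^\infty a\ell\,dt=\infty$.

The margins $x_\alpha=s_\alpha-m$ of $R$ sum to zero, and $\|x\|$ is comparable to $\|R\|$. Put $f(x)=\log\sum_\alpha e^{-x_\alpha}$. We have $\mathcal S^{-1}R\perp T$ and $p_\alpha=e^{-s_\alpha}(1+O(\ell))$. Therefore
$$\frac12\frac d{dt}\|R\|_{\mathcal S}^2=a\langle R,G\rangle+o(a\ell)\|R\|=a\ell\,\big[-\langle\nabla f(x),x\rangle+o(1)\|R\|\big].$$
On the hyperplane $\sum x_\alpha=0$, the convex function $f$ has its unique minimum at $0$. For each $\varepsilon>0$ there is thus $c_\varepsilon>0$ with
$$\langle\nabla f(x),x\rangle\ge f(x)-f(0)\ge c_\varepsilon\|R\|_{\mathcal S}\qquad\text{whenever }\|R\|_{\mathcal S}\ge\varepsilon.$$
At late times, $\|R\|_{\mathcal S}$ therefore decreases at rate at least $c_\varepsilon a\ell/2$ whenever it is at least $\varepsilon$. Since $\int^\infty a\ell\,dt=\infty$, we get $R\to0$.

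The first identity in (B.4) now gives $A^2=a^2P+O(a)$, so $E$ is bounded. The third bounds $F$. The second then gives $B=O(a^{-1/2})$. ∎

We now use $a$ as the time variable and denote $d/da$ by a prime. The lower bounds will require analytic dependence on the initial data, so we allow $R,E,F$ to be complex. Transposes and inner products are extended bilinearly, norms are Hermitian, and $a$ stays real. Put
$$\beta=\frac1{2K\sqrt n},\qquad \chi=\|R\|^2+\frac{\|B\|}a+\frac1{a^2}.$$
In the next two lemmas, constants depend only on $K,n,d$ and $L$.

**Lemma B.2.** For each $L$ there is $\varepsilon_0>0$ such that, in the region $\|E\|,\|F\|\le L+1$, $\|R\|\le\varepsilon_0$, $a\ge1/\varepsilon_0$,
$$\dot a=\beta^{-1}ae^{-m}(1+O(\chi)),\qquad \frac G{\dot a}=\frac{T+O(\|R\|+\chi)}{2a}. \tag{B.5}$$
After division by $\dot a$, the system (B.3) is holomorphic in $(R,E,F)$ and has the form
$$R'=-\beta\,\mathcal S\mathcal HR+O(\chi),\qquad E'=O(\|R\|+\chi),\qquad F'=-\frac{BT}{2a}+O\Big(\frac{\|R\|}a+\frac1{a^2}\Big). \tag{B.6}$$

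*Proof.* Expanding (A.2) and using $e^{-m}=O(a^{-2})$ gives
$$G=\frac{e^{-m}}{2\beta}(T+\Gamma),\qquad \Gamma=-2\beta\,\mathcal HR+O(\|R\|^2+a^{-2}).$$
Since $A^{-1}=P/a-E/a^2+O(a^{-3})$, we have
$$J=T+O(1/a),\qquad Z^\top J=a\Pi-T^\top ET+O(\|R\|+1/a).$$
In $\dot Z$, the term $ET$ from $AT$ cancels the term $-ET$ from $TZ^\top J$. Also $TF^\top F=B^\top F$. Thus
$$\dot Z=\frac{e^{-m}}{2\beta}\Big[2aT+a\mathcal S\Gamma+O\big(\|R\|+\|B\|+\tfrac1a\big)\Big]=\frac{ae^{-m}}\beta\big[T-\beta\,\mathcal S\mathcal HR+O(\chi)\big].$$
The matrix $\mathcal S\mathcal HR$ is orthogonal to $T$. Projecting onto $T$ and $T^\perp$ gives (B.5) and the equation for $R$. Substituting (B.5) into (B.3), with $F\Pi=BT$, gives the other two equations. No denominator vanishes when $\varepsilon_0$ is small, which proves holomorphy. ∎

**Lemma B.3.** For each $L$ there are $C,c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $a_0\ge1/\delta$. Start (B.6) at $a_0$ from a point of the convex complex domain
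$$\Omega=\{(R_0,E_0,F_0):\ \|E_0\|,\|F_0\|<L,\ \ \|R_0\|,\|F_0T^\top\|<\delta\}.$$
Then the solution exists for all $a\ge a_0$, and
$$\|R\|+\chi+\|E'\|+\|F'\|\le C\mu(a),\qquad \mu(a):=\delta\big(e^{-c(a-a_0)}+a_0^{1/2}a^{-3/2}\big). \tag{B.7}$$
The limits $E_\infty$ and $F_\infty$ exist, are holomorphic on $\Omega$, and satisfy
$$\|E-E_\infty\|+\|F-F_\infty\|\le C\delta\sqrt{a_0/a}. \tag{B.8}$$

*Proof.* Work up to the first exit from the region of Lemma B.2. Shrink $\varepsilon_0$ so that the term $\|R\|^2$ in $\chi$ can be absorbed. Since $\mathcal H\succeq I$, (B.6) gives, in the sense of upper derivatives,
$$\|R\|_{\mathcal S}'\le-c\|R\|_{\mathcal S}+C\big(\|B\|/a+a^{-2}\big). \tag{B.9}$$
As $B$ is bounded, this first yields $\|R\|\le C(\delta e^{-c(a-a_0)}+1/a)$.

Multiplying the equation for $F$ by $T^\top$ gives
$$(\sqrt a\,B)'=O\big(\|R\|a^{-1/2}+a^{-3/2}\big).$$
Integrating and using $1/a_0\le\delta$, we find $\|B\|\le C\delta\sqrt{a_0/a}$. Inserting this into (B.9) gives $\|R\|\le C\mu$. The rest of (B.7) follows from (B.6).

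We have $\int_a^\infty\mu\le C\delta\sqrt{a_0/a}$. So $\|R\|$ and the total displacements of $E$ and $F$ are at most $C\delta$. For small $\delta_0$ the solution never leaves the region, and (B.8) follows. The limits are holomorphic because they are uniform limits of holomorphic functions of the initial data. ∎

### Proof of Theorem 3.2

The test (3.1) says exactly that $\tilde\gamma>\gamma_2$. If it never holds, (A.3) shows that every limit point has normalized margin in $(0,\gamma_2]$. Theorems A.1 and 3.1(2) then give (a).

If it holds at some time, monotonicity and (A.3) show that every limit point has normalized margin above $\gamma_2$. By Theorems A.1 and 3.1, all limit points are neural collapse solutions. By Lemma B.1, Lemma B.3 applies from any sufficiently late time. In particular,
$$\|R\|+\chi=O(a^{-3/2}).$$

*The scale.* By (B.5), $dt/dm=\beta e^mm^{-1}(1+O(m^{-3/2}))$. Hence $t=\beta e^mm^{-1}(1+O(1/m))$, and inversion gives
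$$a=\tau+O\Big(\frac{\log\log t}{\log t}\Big). \tag{B.10}$$
Every margin is $m+O(a^{-3/2})$, so $\mathcal L\sim Nr\,e^{-m}$. This proves the statements about the margins and the loss.

*The classifier and the class means.* Put $\widetilde W=W/\sqrt a$. From $H=W^\top J+VF$ and $TJ^\top=P-E/a+O(a^{-2})$, we obtain
$$M-W=-EW/a+B^\top V^\top+O(a^{-3/2}).$$
The identities (B.4) give
$$E=\tfrac12\widetilde WD\widetilde W^\top+O(1/a),\qquad B^\top V^\top=-a^{-1/2}\,\widetilde WDVV^\top+O(a^{-5/2}).$$
Also $VV^\top=I-W^\top A^{-1}W=I-\widetilde W^\top\widetilde W+O(1/a)$. Therefore
$$M-W=-a^{-1/2}\,\widetilde WD\big(I-\tfrac12\widetilde W^\top\widetilde W\big)+O(a^{-3/2}). \tag{B.11}$$
By (B.5), $W'=M/(2a)+O(a^{-2})$. Equivalently,
$$\widetilde W'=\frac{M-W}{2a^{3/2}}+O(a^{-5/2}). \tag{B.12}$$
These two equations show that $\widetilde W'=O(a^{-2})$. Thus $\widetilde W=U+O(1/a)$ for some $U$, and $UU^\top=\lim A/a=P$.

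Now (B.11) reads $M-W=-2\Xi/\sqrt a+O(a^{-3/2})$. Integrating (B.12) from $a$ to infinity gives
$$W=\sqrt a\,U+\Xi/\sqrt a+O(1/a),\qquad M=\sqrt a\,U-\Xi/\sqrt a+O(1/a). \tag{B.13}$$

*The remaining part of the features.* Write $H=M^\top T+H(I-\Pi)$. Since $T(I-\Pi)=0$, (B.5) gives $(H(I-\Pi))'=O(a^{-2})$. So $H(I-\Pi)=H_\infty+O(1/a)$ for a matrix with $H_\infty T^\top=0$.

The identity $WH(I-\Pi)=R(I-\Pi)$ gives $UH_\infty=0$. By (B.13), $WQ$ and $MQ$ tend to zero. Taking the limit in $QDQ=Q(W^\top W-HH^\top)Q$ gives $QDQ=-H_\infty H_\infty^\top$.

Finally, (B.10) implies $\sqrt a-\sqrt\tau=o(1/\tau)$. We may therefore replace $a$ by $\tau$, which proves (3.2). ∎

## Appendix C. Omitted Proofs from Section 3.2

### Proof of Proposition 3.1

For fixed $W$, two features of the same class follow the negative gradient of the same convex function. Their distance is therefore nonincreasing, and so is $S$.

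For the lower bound, $HH^\top\succeq-D$ gives $\lambda_j(HH^\top)\ge\max\{\lambda_j(-D),0\}$. Replacing each feature by its class mean produces a matrix of rank at most $K$. The Eckart–Young theorem then gives $S\ge\sum_{j>K}\lambda_j(HH^\top)$.

Suppose the loss falls below $\log2$. For $j\neq k$, (A.3) gives
$$(w_k-w_j)^\top(\bar h_k-\bar h_j)\ge2q_{\min}\ge c\rho^2$$
at late times. Thus $\|M\|\asymp\rho$, and (A.4) shows that $\mathrm{NC}_1$ is comparable to $\sqrt{S/\log t}$.

If $d\ge2K$, then $\dim\ker W(0)\ge K+1$. On this kernel, the quadratic form $-D$ equals $H(0)H(0)^\top$. When $n\ge2$, that restriction has rank at least $K+1$ for almost every $H(0)$. Hence $\lambda_{K+1}(-D)>0$. ∎

The almost-everywhere statements in Theorem 3.3 use two lemmas.

**Lemma C.1.** Let $\mathcal N\subset\mathcal B$ be a union of trajectories. Suppose that for each of them there are a level $a_0$ and a domain $\Omega$ as in Lemma B.3, a convex open set $\Omega'\subset\Omega$, and a holomorphic function $\zeta\not\equiv0$ on $\Omega'$, such that:

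- the trajectory has a point at level $a_0$ with coordinates in $\Omega'$;
- $\zeta$ vanishes at all coordinates in $\Omega'$ of points of $\mathcal N\cap\{a=a_0\}$.

Then $\mathcal N$ has Lebesgue measure zero.

*Proof.* The real zeros of $\zeta$ form a null set. Fix a simplex frame $U_0$ and an orthonormal basis $V_0$ of its kernel. For an orthogonal $d\times d$ matrix $\Theta$, put
$$W=A^{1/2}U_0\Theta,\qquad H=W^\top A^{-1}Z+\Theta^\top V_0F.$$
The map $(A,Z,F,\Theta)\mapsto(W,H)$ is a surjective submersion onto $\{\operatorname{rank}W=r\}$. Indeed, the first formula is the polar decomposition, and the second is a linear isomorphism in $(Z,F)$.

It follows that $\mathcal N$ is null within the hypersurface $\{a=a_0\}$ near the given point. The flow is transverse to this hypersurface by (B.5), so $\mathcal N$ is null in a full neighborhood of that point. The time maps of the flow are diffeomorphisms, so the same holds near every point of $\mathcal N$. A countable subcover finishes the proof. ∎

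**Lemma C.2.** Let $p(E,F)$ be a polynomial that is invariant under left multiplication of $F$ by orthogonal matrices. Suppose $p(E_1,F_1)\ne0$ for some real pair with $F_1T^\top=0$. Then $p(E_\infty,F_\infty)\ne0$ almost everywhere in $\mathcal B$.

*Proof.* Fix a trajectory in $\mathcal B$. Choose $L$ larger than $\|E_1\|$, $\|F_1\|$ and the eventual bounds on $\|E\|$ and $\|F\|$. Choose $\delta$ so small that $p$ has no zero within distance $C\delta$ of $(E_1,F_1)$.

For large $a_0$, the domain $\Omega$ contains both the coordinates of the trajectory and the point $(0,E_1,F_1)$. By (B.8), the holomorphic function $p(E_\infty,F_\infty)$ is nonzero at the latter point. Apply Lemma C.1 to the set of trajectories on which it vanishes. ∎

### Proof of Theorem 3.3(a)

By (B.13), $\|M\|^2\sim ra$, and $a\sim\sqrt n\log t$. This gives the first limit.

Next, $\Xi=\frac14\Delta U+\frac12UDQ$. Hence $MM^\top=aP-\Delta/2+O(a^{-1/2})$, and
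$$\frac{MM^\top}{\|M\|^2}-\frac Pr=-\frac{\Delta^\circ}{2ra}+O(a^{-3/2}).$$
The component of $\Xi$ orthogonal to $U$ is $\Xi^\circ=\frac14\Delta^\circ U+\frac12UDQ$, whose two terms are orthogonal. Normalizing (B.13) gives
$$\frac W{\|W\|}-\frac M{\|M\|}=\frac{2\,\Xi^\circ}{a\sqrt r}+O(a^{-3/2}).$$
This proves the other two limits.

The proof of Theorem 3.2 shows that $E_\infty=\Delta/2$. Apply Lemma C.2 to $p=r\operatorname{tr}(E^2)-(\operatorname{tr}E)^2$, which is a nonzero polynomial since $r\ge2$. It follows that $\Delta^\circ\ne0$ almost everywhere.

If $d\ge K$, let $v=e_{(1,1)}-e_{(1,2)}\in\mathbb R^N$. Since $Tv=0$, the polynomial $p=v^\top F^\top Fv$ satisfies the hypothesis of Lemma C.2: take a row of $F_1$ equal to $v^\top$ and the others zero. Thus $F_\infty v\ne0$ almost everywhere. As $\|h_{1,1}-h_{1,2}\|\ge\|Fv\|$, we get $S_\infty>0$. ∎

### Proof of Theorem 3.3(b)

We use the change of variables customary in asymptotic integration (Levinson, 1948), and give the estimates in full. Fix a class $k$ and indices $i\ne i'$. Put $v=e_{(k,i)}-e_{(k,i')}$ and $y=Zv=Rv$.

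*A linear equation for $y$.* Since $F$ is absent, (B.3) gives $\dot y=AGv+GJ^\top y$. Integrating the derivative of (A.2) along the segment between the two logit vectors gives
$$Gv=-e^{-m}\big(\mathcal H_k+O(\|R\|+e^{-m})\big)y.$$
By (B.8), $\|E-E_\infty\|/a=O(\mu)$. Together with (B.5) and (B.7), this yields, uniformly on $\Omega$,
$$y'=\Big[-\beta\mathcal H_k-\frac\beta aE_\infty\mathcal H_k+\frac1{2a}I+O(\mu)\Big]y.$$

In the decomposition $\mathcal V=\mathcal V_k\oplus\operatorname{span}(Pe_k)$, we have $\mathcal H_k=\operatorname{diag}(I,K)$. There is therefore an off-diagonal matrix $X$, linear in $E_\infty$, for which $E_\infty\mathcal H_k+\mathcal H_kX-X\mathcal H_k$ is block diagonal.

Let $E_k$ be the compression of $E_\infty$ to $\mathcal V_k$. For real data, let $\nu_k$ be its smallest eigenvalue. Define
$$x=e^{\beta a}\,a^{\beta\nu_k-1/2}\,(I+X/a)^{-1}y.$$
Since $a^{-2}\le\mu$,
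$$x'=\Big[\operatorname{diag}\Big(-\frac\beta a(E_k-\nu_kI),\ -\beta(K-1)+O(1/a)\Big)+O(\mu)\Big]x. \tag{C.1}$$

*The upper bound.* For real data and large $a$, the block-diagonal matrix in (C.1) is negative semidefinite. Since $\mu$ is integrable, $x$ is bounded.

Because $d=r$, the norm $\|h_{k,i}-h_{k,i'}\|$ is comparable to $\|y\|/\sqrt a$. Thus $\mathrm{NC}_1$ is comparable to the maximum, over $k,i,i'$, of
$$e^{-\beta a}\,a^{-1/2-\beta\nu_k}\,\|x\|. \tag{C.2}$$
By (B.10), $e^{-\beta a}\asymp(t\log t)^{-1/(2K)}$. Also $\min_k\nu_k=\lambda/2$. This proves the upper bound.

*The lower bound.* By (C.2), it suffices to show that $\liminf\|x\|>0$ almost everywhere, for each $k,i,i'$. Lemma C.2, applied to the discriminant of $E_k$, shows that $\nu_k$ is simple almost everywhere.

Fix a trajectory on which $\nu_k$ is simple. Let $E_\infty^0$ be its limit, and let $f\in\mathcal V_k$ be a real unit eigenvector for $\nu_k$. For any small $\delta$ and all large $a_0$, its coordinates lie in
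$$\Omega'=\{\|R_0\|<\delta,\ \|E_0-E_\infty^0\|<\delta\}.$$
The constants below are independent of $\delta$ and $a_0$.

On $\Omega'$ we have $E_\infty=E_\infty^0+O(\delta)$. The simple eigenvalue $\nu_k$ and its spectral projection therefore extend holomorphically to $\Omega'$, and (C.1) remains valid there. A holomorphic change of basis $I+O(\delta)$ in $\mathcal V_k$, independent of $a$, puts $E_k-\nu_kI$ in the form $0\oplus E_+$ with respect to $f$ and $f^\perp$. Here $E_+$ has positive definite Hermitian part. We apply this change of basis to $x$ and keep the notation.

The block-diagonal matrix in (C.1) now has nonpositive Hermitian part, and its row corresponding to $f$ is zero. Consequently
$$\|x(a)\|\le C\|x(a_0)\|,\qquad |(f^\top x)'|\le C\mu\,\|x(a_0)\|.$$
So $\zeta=\lim_{a\to\infty}f^\top x(a)$ is holomorphic on $\Omega'$, and
$$|\zeta-f^\top x(a_0)|\le C\delta\,\|x(a_0)\|.$$

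Choose $R_0$ with columns $\delta f/2$ and $-\delta f/2$ in positions $(k,i)$ and $(k,i')$, and zeros elsewhere. This matrix is orthogonal to $T$ and has norm below $\delta$. For this choice, $x(a_0)$ is a nonzero multiple of $f+O(\delta)$, so $\zeta\ne0$ when $\delta$ is small.

Thus $\zeta\not\equiv0$, whereas $\liminf\|x\|=0$ forces $\zeta=0$. Apply Lemma C.1 to the trajectories on which $\nu_k$ is simple and $\liminf\|x\|=0$. ∎

### Proof of Corollary 3.1

The matrices $A$, $Z$ and $\Phi=H^\top H$ satisfy
$$\dot A=GZ^\top+ZG^\top,\qquad \dot Z=AG+G\Phi,\qquad \dot\Phi=G^\top Z+Z^\top G.$$
Neither this system nor the test (3.1) involves $d$, since $\rho^2=\operatorname{tr}A+\operatorname{tr}\Phi$.

Start the system from its expected initial value $(\sigma_W^2P,\,0,\,\sigma_H^2I)$. By uniqueness, the solution has the form $A=uP$, $Z=aT$, $\Phi=v\Pi+\sigma_H^2(I-\Pi)$, where
$$\dot u=\dot v=2ga,\qquad \dot a=g(u+v),\qquad g=\frac{K\sqrt n}{e^{a/\sqrt n}+K-1}.$$
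The quantity $(u+v)^2-4a^2$ is a positive constant. Hence $a\to\infty$ and $\rho^2=2ra+O(1)$. All margins equal $a/\sqrt n$, so $\tilde\gamma\to\gamma_1>\gamma_2$.

This solution passes (3.1) at a finite time. By continuous dependence, so do all solutions starting in a fixed neighborhood of its initial value. Bernstein's inequality, applied to each entry, puts the random initial value in any fixed neighborhood with probability at least $1-Ce^{-cd}$. After enlarging $C$ we may assume $d\ge K$. The Gaussian law is absolutely continuous, so Theorems 3.2 and 3.3(a) give the first two claims.

The nonzero eigenvalues of $D$ are those of
$$\begin{pmatrix}A&Z\\-Z^\top&-\Phi\end{pmatrix}.$$
In a small enough neighborhood, $N$ of them are arbitrarily close to $-\sigma_H^2$, and $S(0)$ is arbitrarily close to $(N-K)\sigma_H^2$. Proposition 3.1 gives the third claim. ∎

## Appendix D. Limitations and Future Directions

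We do not prove that $\mathcal B$ has full measure. The almost-everywhere statements in Theorem 3.3 are relative to this open set, and Corollary 3.1 controls its probability only at large width. The rates are asymptotic and do not bound the time needed to pass (3.1). Discrete step sizes and unequal class sizes are not treated.
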